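# Simultaneous and Data-Driven Stabilization of Multi-Input ARX Models by Time-Invariant Compensators Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves that no algorithm can decide whether a noisy input-output record admits one proper Linear Time-Invariant (LTI) compensator, of unrestricted order, that stabilizes every consistent Autoregressive with Exogenous Input (ARX) model. The setting is Error in Variables (EIV) with $L_\infty$-bounded noise. The result holds for strictly proper models of order 11 with one output, a large but bounded number of inputs, a record of bounded length, and a compact consistency set. The same construction proves that simultaneous stabilization of finitely many proper multi-input plants of order at most 5 is undecidable. In both problems the required compensator order has no computable bound. The proof uses Schottky's theorem to impose polynomial inequalities on the compensator, and near-equality in Harnack's inequality to make it encode integers. The single-input case remains open.

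## 1 Introduction

Data-driven control asks for a compensator that works for all plants able to explain an experiment. Under EIV, both inputs and outputs are recorded with error, and the set of such plants is generally nonconvex (Cerone, 1993). For quadratic noise bounds, Li et al. (2024) and Kaminaga and Sasahara (2024) give matrix inequalities for stabilization with a common quadratic Lyapunov function.

Miller, Dai and Sznaier (2022) treat $L_\infty$-bounded EIV for single-input ARX models. They fix the compensator order, replace stability by the more conservative property of superstability, and obtain a converging hierarchy of semidefinite programs. They observe that a higher order improves the result, and they propose multivariable models as future work. This raises the question of whether an exact test exists once stability itself is required and the order is free.

When the set of plants is finite, this is the simultaneous stabilization problem. Two plants are handled by a parity interlacing test (Vidyasagar and Viswanadham, 1982). For three scalar plants, Blondel and Gevers (1993) proved *rational undecidability*: no finite formula of arithmetic operations and sign tests characterizes stabilizability. Their theorem rests on a transcendental threshold and does not exclude an algorithm. Recent results show that static output feedback is NP-hard (Löfberg, 2026; Ahmadi et al., 2026), but every fixed-order problem is decidable by quantifier elimination. We know of no earlier proof that simultaneous stabilization is undecidable in the sense of Turing.

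The contributions are:

- Undecidability of simultaneous stabilization for finitely many proper multi-input plants, and for finite unions of points and line segments of strictly proper multi-input plants (Theorem 5.1).
- A construction of EIV data with a prescribed consistency set, which transfers undecidability to data-driven stabilization of multi-input ARX models (Theorem 5.3).
- Proof that these problems have neither a computable bound on the compensator order nor a complete system of checkable infeasibility certificates (Corollary 6.1).

Compensators are proper and LTI throughout.

Several ingredients come from earlier work. The use of omitted values and the modular function in simultaneous stabilization is due to Blondel and coauthors (Blondel, 1994; Bertilsson and Blondel, 1996). The slit map for a segment of plants goes back to Tannenbaum (1980). Richardson (1968) encoded Diophantine equations with a periodic function. The orthant-by-orthant description of bounded errors is that of Oettli and Prager (1964).

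Section 2 collects notation and classical results. Section 3 states the problems and encodes polynomial inequalities. Section 4 encodes integers. Section 5 proves the main theorems, and Section 6 draws computational consequences. Section 7 gives extensions, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Notation

The lag operator is $\lambda$, which is also treated as a complex variable. The open unit disc is $\mathbb D$ and the imaginary unit is $i$. The ring $\mathcal H$ consists of functions that are holomorphic near $\overline{\mathbb D}$ and have real Taylor coefficients. A *unit* is an element of $\mathcal H$ with no zero in $\overline{\mathbb D}$.

### 2.2 ARX Models

An ARX model of order $n$ with one output and $m$ inputs is

$$
y_t=-\sum_{k=1}^{n}a_ky_{t-k}+\sum_{j=1}^{m}\sum_{k=k_0}^{n}b_{jk}u^j_{t-k},
\tag{1}
$$

or $(1+A)y=\sum_jB_ju^j$ in polynomial notation. The model class is *proper* if $k_0=0$ and *strictly proper* if $k_0=1$. A plant is *coprime* if $1+A,B_1,\dots,B_m$ have no common root.

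A compensator is $u^j=-\tilde B_j(1+\tilde A)^{-1}y$, where $\tilde A,\tilde B_j$ are real polynomials and $\tilde A(0)=0$. Its order is their largest degree. Unlike Miller et al. (2022), we allow $\tilde B_j(0)\ne0$. The compensator *stabilizes* (1) if

$$
\chi=(1+A)(1+\tilde A)+\sum_jB_j\tilde B_j
\tag{2}
$$

is a unit. For coprime representations, this is the usual requirement of well-posedness and internal stability.

### 2.3 Classical Results

The proofs use the following facts. See Nehari (1952) for F1 and F3, Duren (1983) for F2 and F4, and Matiyasevich (1993) for F5.

**F1 (Schottky).** There is an absolute bound on $|g(\lambda)|$ for $|\lambda|\le1/2$, valid for all holomorphic $g:\mathbb D\to\mathbb C\setminus\{\pm1\}$ with $g(0)=0$.

**F2 (Herglotz).** Let $H$ be holomorphic on $\mathbb D$ and real on $(-1,1)$, with $\operatorname{Re}H\ge0$ and $H(0)=t$. Then

$$
H(\lambda)=\int_{-1}^{1}\frac{1-\lambda^2}{1-2x\lambda+\lambda^2}\,d\nu(x)
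\tag{3}
$$

for a nonnegative measure $\nu$ of mass $t$. Moreover, $|H'(0)|\le2t$ and $\operatorname{Re}H(\lambda)\ge t(1-|\lambda|)/(1+|\lambda|)$.

**F3 (Modular function).** There is a holomorphic function $\varphi(q)=q-8q^2+\cdots$ on $\mathbb D$, with real coefficients, such that $H\mapsto\varphi(e^{-H})$ is a covering map from $\{\operatorname{Re}H>0\}$ onto $\mathbb C\setminus\{0,1/16\}$. It is the modular lambda function of the nome $q$, divided by 16.

**F4 (Koebe map).** The function $\kappa(q)=q/(1+q)^2$ maps $\mathbb D$ conformally onto $\mathbb C\setminus[1/4,\infty)$.

**F5 (Davis–Putnam–Robinson–Matiyasevich).** There is an integer polynomial $D(N,x_1,\dots,x_\ell)$ for which

$$
\mathcal K=\{N\in\mathbb N:\ D(N,x)=0\text{ for some }x\in\mathbb Z^\ell\}
$$

is $\Sigma_1$-complete, that is, many-one equivalent to the halting problem.

## 3 Stabilizing Control

### 3.1 Problem Statement

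A record $\mathcal D=(\hat u,\hat y)$ contains a rational measurement of each sample that appears in (1) for $t=1,\dots,T$. Its consistency set $\mathcal P$ is the set of $(a,b)$ for which some $(u,y)$ satisfies these equations and

$$
\|\hat u-u\|_\infty\le\epsilon_u,\qquad\|\hat y-y\|_\infty\le\epsilon_y.
$$

**Problem 1.** Given $\mathcal D$, the model class and the noise bounds, decide whether one compensator stabilizes every plant in $\mathcal P$.

A *piece* is a rational point, or a closed segment with rational endpoints, in the coefficient space of (1). A *family* is a finite union of pieces.

**Problem 2.** Given a family, decide whether one compensator stabilizes all of its plants.

### 3.2 Forms

A *form* in the variables $X_1,\dots,X_m$ is an expression

$$
p=c_0(\lambda)+\sum_jc_j(\lambda)X_j
$$

with polynomial coefficients. If $c_0(0)=1$, we identify $p$ with the plant $(1+A,B_1,\dots,B_m)=(c_0,\dots,c_m)$. Each variable thus corresponds to an input. A *solution* of a family assigns functions in $\mathcal H$ to the variables so that every form in the family becomes a unit.

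**Lemma 3.1.** A family that contains the form $1$ is stabilizable if and only if it has a solution.

*Proof.* If a compensator stabilizes the plant $1$, then $1+\tilde A$ is a unit. Hence a compensator for the family gives the solution $X_j=\tilde B_j/(1+\tilde A)$.

Conversely, at a solution the forms are bounded away from zero on $\overline{\mathbb D}$, uniformly over the compact family. Take $\tilde A=0$ and let $\tilde B_j$ be sufficiently long Taylor polynomials of $X_j$. ∎

Families will be assembled from *blocks*. A block is a family that involves existing variables and fresh ones. Given functions for the existing variables, it *can be completed* if the fresh variables can be chosen to solve it.

### 3.3 Products and Inequalities

Fix $z\in\{0,1/3\}$. Put $\mu=\lambda$ if $z=0$, and $\mu=\lambda(\lambda-1/3)$ otherwise. A *local copy* of a form $f$ is

$$
\bar f=f+(\lambda-z)Y,
$$

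where $Y$ is a fresh *copy variable*. As $Y$ varies, $\bar f$ ranges over all functions in $\mathcal H$ that agree with $f$ at $z$.

For forms $b,x,v$, the block $\mathrm{Prod}(b,x,v)$ takes one local copy of each. It consists of the five strictly proper plants

$$
1\pm\mu\bar x,\qquad1+\mu\bar b,\qquad1+\mu\bar b\pm\mu(\bar x+\mu\bar v).
\tag{4}
$$

**Lemma 3.2.** Write $b,x,v$ also for the values of these forms at $z$. There is an absolute constant $C$ such that:

(a) If (4) can be completed, then $|x|\le C$ and $|v-bx|\le C$.

(b) If $v=bx$ and $|x|<1/2$, then (4) can be completed.

*Proof.* (a) Let $g=(\bar x+\mu\bar v)/(1+\mu\bar b)$. Both $\mu\bar x$ and $\mu g$ omit $\pm1$ and vanish at $0$. By F1 and the maximum principle, $\bar x$ and $g$ are bounded on $|\lambda|\le1/2$ by an absolute constant. Cauchy's estimate bounds their derivatives at $z$. The claim follows from

$$
\bar x(z)=x,\qquad g'(z)-\bar x'(z)=\mu'(z)(v-bx).
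$$

(b) Choose $\bar x\equiv x$, $\bar b=(e^{b\mu}-1)/\mu$ and $\bar v=x\bar b$. These functions have the required values at $z$. The forms become $1\pm\mu x$, $e^{b\mu}$ and $e^{b\mu}(1\pm\mu x)$. They are units because $|\mu|\le4/3$ on $\overline{\mathbb D}$. ∎

The error in Lemma 3.2 stays bounded when $b$ is large. A free scale factor therefore turns approximate products into exact strict inequalities.

**Lemma 3.3.** Let $f_1,\dots,f_r$ be rational forms, and let $g$ be a rational polynomial in $r$ variables of degree at most $e$, where $e\ge1$. One can compute a block of finitely many strictly proper plants such that, with $x=(f_1(z),\dots,f_r(z))$:

(a) If the block can be completed, then $g(x)>0$.

(b) If $g(x)>0$ and $\|x\|_\infty<1/2$, then it can be completed.

The numbers of plants and fresh variables depend only on $r$ and $e$.

*Proof.* Scale $g=\sum_\alpha g_\alpha x^\alpha$ so that $\sum_\alpha|g_\alpha|<1/4$. Introduce variables $M_\alpha$ for $|\alpha|\le e$, and variables $M',Z_1,Z_2$. Put $S=\sum_\alpha g_\alpha M_\alpha$. For an integer $K>1$, take the union of

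$$
\mathrm{Prod}(M_\alpha,f_j,M_{\alpha+\mathbf e_j})\qquad(|\alpha|<e,\ 1\le j\le r),
$$

$$
\mathrm{Prod}(M_0,Z_1,M'),\qquad\mathrm{Prod}(M',Z_1,S),\qquad\mathrm{Prod}(S,Z_2,K).
$$

(a) Lemma 3.2(a) and induction on $|\alpha|$ give $M_\alpha=M_0x^\alpha+O(1)$ at $z$. Consequently, at $z$,

$$
S=M_0g(x)+O(1),\qquad S=M_0Z_1^2+O(1),\qquad C|S|\ge K-C.
$$

The implied constants depend only on $r$ and $e$. Fix $K$ so large that $|S|$ must exceed both errors. Then $M_0g(x)$ and $M_0Z_1^2$ are nonzero and have the same sign, so $g(x)>0$.

(b) Assign the constants

$$
M_\alpha=M_0x^\alpha,\quad Z_1=\sqrt{g(x)},\quad M'=M_0Z_1,\quad Z_2=\frac K{M_0g(x)}.
$$

Here $Z_1<1/2$, and $Z_2<1/2$ when $M_0$ is large. Lemma 3.2(b) completes every product block. ∎

To *impose an inequality at $z$* will mean to add this block.

## 4 Counters

This section constructs families whose solutions encode an arbitrarily large integer.

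**Definition.** A *counter of accuracy $d$* is a family with two auxiliary forms $P,Q$, whose *reading* $R=P(0)/Q(0)$ has the following properties.

- **C1.** Every solution has $Q(0)>0$, $R>1$ and $\operatorname{dist}(R,5\pi\mathbb Z)\le R^{-d}$.
- **C2.** For every sufficiently large integer $k$, some solution has $|R-5\pi k|<1$ and $|P(0)|,|Q(0)|<1/2$.

### 4.1 Rigidity

If $H_1,H_2$ are as in F2 and agree at $0$, then $H_1(1/3)\le4H_2(1/3)$. Near-equality almost determines both functions, with an error that does not grow with their size.

**Lemma 4.1.** Let $H_1,H_2$ be as in F2, with $H_1(0)=H_2(0)=t$, and put $h=H_1-H_2$. If

$$
4H_2(1/3)-H_1(1/3)\le\delta,\qquad e^{h(i/2)}=1,
$$

then $\operatorname{dist}(h'(0),5\pi\mathbb Z)=O(\delta)$, with an absolute implied constant.

*Proof.* The kernel of (3) equals $4/(5-3x)$ at $\lambda=1/3$. The two measures have equal mass, so

$$
4H_2(1/3)-H_1(1/3)=\int\frac{6(1-x)}{5-3x}\,d\nu_1+\int\frac{6(1+x)}{5-3x}\,d\nu_2.
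$$

Hence $\int(1-x)\,d\nu_1+\int(1+x)\,d\nu_2\le4\delta/3$. The kernel is Lipschitz in $x$, uniformly for $|\lambda|\le1/2$. On that disc,

$$
h(\lambda)=t\,\frac{1+\lambda}{1-\lambda}-t\,\frac{1-\lambda}{1+\lambda}+O(\delta)=\frac{4t\lambda}{1-\lambda^2}+O(\delta).
$$

Therefore $h(i/2)=8it/5+O(\delta)$, and Cauchy's estimate gives $h'(0)=4t+O(\delta)$. The claim follows because $h(i/2)\in2\pi i\mathbb Z$. ∎

Property C2 will be verified with the following functions. For an integer $k\ge1$ and $0<\rho<1$, let

$$
t=\frac{\pi k(1+\rho^2/4)}{\rho},\qquad H_1=t\,\frac{1+\rho\lambda}{1-\rho\lambda},\qquad H_2=t\,\frac{1-\rho\lambda}{1+\rho\lambda}.
\tag{5}
$$

They lie in $\mathcal H$, have positive real part on $\overline{\mathbb D}$, and satisfy $h(\pm i/2)=\pm2\pi ik$. As $\rho\to1$,

$$
h'(0)\to5\pi k,\qquad H_2(1/3)\to\frac{5\pi k}8,\qquad H_1(1/3)-4H_2(1/3)\to0.
\tag{6}
$$

### 4.2 A Finite Counter

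**Proposition 4.2.** For each $d\ge1$, there is a counter of accuracy $d$ made of finitely many proper plants.

*Proof.* With variables $X,W$, take the four plants

$$
1\pm X,\qquad1\pm\big(X+\lambda(1+4\lambda^2)W\big).
\tag{7}
$$

Define the auxiliary forms

$$
Q=F_1=\frac{1+X}{32},\qquad P=\frac W{32},\qquad F_2=F_1+\lambda(1+4\lambda^2)P.
$$

For a small rational $r_0>0$ and a large integer $R_{\min}$, impose

$$
0<Q<r_0,\quad P>R_{\min}Q\quad\text{at }0,\qquad\qquad F_1<F_2^4(1+100F_2)\quad\text{at }1/3.
\tag{8}
$$

*Property C1.* The plants (7) are units exactly when $F_1,F_2$ omit $0$ and $1/16$ on $\overline{\mathbb D}$. Since $r_0$ is small, $F_1(0)=F_2(0)=\varphi(e^{-t})$ for a large real $t$. By F3, there are lifts

$$
F_j=\varphi(e^{-H_j}),\qquad\operatorname{Re}H_j>0,\qquad H_j(0)=t.
$$

Uniqueness of lifts makes each $H_j$ real on $(-1,1)$.

By F2, $|e^{-H_j(i/2)}|\le e^{-t/3}$, and $\varphi$ is injective on a disc of this radius. Thus $F_1(i/2)=F_2(i/2)$ implies $e^{h(i/2)}=1$.

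At $1/3$, F2 gives $F_j=e^{-H_j}(1+O(e^{-t/2}))$. Taking logarithms in (8) yields

$$
4H_2(1/3)-H_1(1/3)\le O(e^{-t/2}).
$$

So Lemma 4.1 applies with $\delta=O(e^{-t/2})$. Since $P(0)=(F_2-F_1)'(0)$,

$$
R=\frac{e^{-t}\varphi'(e^{-t})}{\varphi(e^{-t})}\,h'(0)=\big(1+O(e^{-t})\big)h'(0).
\tag{9}
$$

As $|h'(0)|\le4t$, we obtain $R\le5t$ and

$$
\operatorname{dist}(R,5\pi\mathbb Z)=O(e^{-t/2})=O(e^{-R/10}).
$$

This is at most $R^{-d}$ when $R_{\min}$ is large.

*Property C2.* Set $F_j=\varphi(e^{-H_j})$ with $H_j$ from (5). The difference $F_2-F_1$ vanishes at $0$ and $\pm i/2$. This defines $X,W\in\mathcal H$, and they solve (7).

As $\rho\to1$, the last inequality of (8) becomes

$$
\varphi(q^4)<\varphi(q)^4\big(1+100\varphi(q)\big),\qquad q=e^{-5\pi k/8}.
$$

Its two sides are $q^4(1+O(q^4))$ and $q^4(1+68q+O(q^2))$, so it holds for large $k$. Fix such a $k$ and take $\rho$ close to $1$. Equations (6) and (9) give $|R-5\pi k|<1$ and the other inequalities in (8).

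The values $P(0)$, $Q(0)$ and $F_j(1/3)$ tend to zero as $k$ grows. Lemma 3.3(b) therefore completes the inequality blocks. ∎

### 4.3 A Strictly Proper Counter

The plants (7) have direct feedthrough. Segments allow it to be removed. The first step is a sharp version of the product block.

**Lemma 4.3.** Let $b,x,v$ be forms with local copies at $z=0$, and let $V$ be fresh. Consider the two segments

$$
1+\lambda V-s\lambda\bar x,\qquad1+\lambda(V+\bar b)-s\lambda(\bar x+\lambda\bar v),\qquad0\le s\le4.
\tag{10}
$$

If this block can be completed, then $|v-bx|\le2(1-x^2)$ at $0$. If that inequality holds strictly, then the block can be completed.

*Proof.* Write $b,x,v$ for the values at $0$. At a solution, the functions

$$
E_1=\frac{\lambda\bar x}{1+\lambda V},\qquad E_2=\frac{\lambda(\bar x+\lambda\bar v)}{1+\lambda(V+\bar b)}
$$

are holomorphic and omit $[1/4,\infty)$. By F4, $q_j=\kappa^{-1}(E_j)$ maps $\mathbb D$ into itself. Expanding at $0$ gives

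$$
q_j=x\lambda+\beta_j\lambda^2+\cdots,\qquad\beta_2-\beta_1=v-bx.
$$

The Schwarz–Pick lemma for $q_j/\lambda$ gives $|\beta_j|\le1-x^2$, which proves the inequality.

For the converse, strictness implies $|x|<1$ and $|\theta|<1$, where $\theta=(v-bx)/(2(1-x^2))$. The functions

$$
q_1=\lambda\,\frac{x-\theta\lambda}{1-x\theta\lambda},\qquad q_2=\lambda\,\frac{x+\theta\lambda}{1+x\theta\lambda}
$$

have modulus below $1$ on $\overline{\mathbb D}$. Choose

$$
V=0,\quad\bar x=\frac{\kappa(q_1)}\lambda,\quad\bar b=\frac{e^{b\lambda}-1}\lambda,\quad\bar v=\frac{e^{b\lambda}\kappa(q_2)-\kappa(q_1)}{\lambda^2}.
$$

These have the required values at $0$. The forms (10) become the units $1-s\kappa(q_1)$ and $e^{b\lambda}(1-s\kappa(q_2))$. ∎

**Proposition 4.4.** For each $d\ge1$, there is a counter of accuracy $d$ made of six segments and finitely many points, all strictly proper.

*Proof.* Introduce variables $X,V,W,P,Q,Z$, and put

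$$
U_2=1+\lambda V,\qquad U_1=U_2+\lambda(1+4\lambda^2)W.
$$

Take the two segments

$$
U_j-s\lambda X,\qquad0\le s\le4,\quad j=1,2.
\tag{11}
$$

Add two blocks (10), with arguments $(W,Q,P+2-Z)$ and $(W,Q,P-2+Z)$. Writing $F_j=\lambda X/U_j$, impose

$$
F_1>0,\quad F_2>0,\quad3F_1<(3F_2)^4(1+100F_2)\qquad\text{at }1/3,
\tag{12}
$$

$$
Q>0,\quad Z<3Q^2,\quad P>R_{\min}Q,\quad2Q(P/Q)^d<1\qquad\text{at }0.
\tag{13}
$$

Multiplying by even powers of the denominators makes these polynomial inequalities in $(X,U_1,U_2)$ and $(P,Q,Z)$, respectively.

*Property C1.* By (11), each $U_j$ is a unit and each $F_j$ omits $[1/4,\infty)$. Write $F_j=\kappa(q_j)$ with $|q_j|<1$. Both $q_j$ have the same zeros as $\lambda X$, which is not identically zero by (12). Their ratio is

$$
\frac{q_2}{q_1}=\frac{U_1}{U_2}\left(\frac{1+q_2}{1+q_1}\right)^2.
\tag{14}
$$

The right side equals $1$ at $0$ and at $i/2$, since $U_1=U_2$ there. Its derivative at $0$ is $W(0)$, since $q_1'(0)=q_2'(0)=X(0)$.

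Let $\mathcal B$ be the real finite Blaschke product of the zeros of $\lambda X$ in $\mathbb D$. With a suitable sign for $\mathcal B$, we have $q_j=\mathcal Be^{-H_j}$, where the $H_j$ satisfy F2. Equation (14) gives

$$
H_1(0)=H_2(0)=:t,\qquad e^{h(i/2)}=1,\qquad h'(0)=W(0).
$$

Since $\mathcal B(0)=0$ and $F_j(1/3)>0$, the number $\beta=3\mathcal B(1/3)$ lies in $(0,1]$. Also $0<q_j(1/3)\le e^{-t/2}$ by F2. Thus (12) implies

$$
\beta e^{-H_1(1/3)}\le\beta^4e^{-4H_2(1/3)}\big(1+O(e^{-t/2})\big).
$$

Lemma 4.1 applies with $\delta=O(e^{-t/2})$. Because $|W(0)|\le4t$,

$$
\operatorname{dist}(W(0),5\pi\mathbb Z)=O(e^{-|W(0)|/8}).
$$

The two blocks (10) give $|P-WQ|\le Z-2Q^2<Q^2$ at $0$. Hence $|R-W(0)|<Q(0)<R^{-d}/2$, and C1 follows for large $R_{\min}$.

*Property C2.* With $H_j$ from (5) and a constant $L>0$, set

$$
q_j=\lambda e^{-H_j},\qquad X=e^{-t-L\lambda},\qquad U_j=Xe^{H_j}(1+q_j)^2.
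$$

Then $U_j(0)=1$, and $U_1=U_2$ at $\pm i/2$. This defines $V,W\in\mathcal H$. Since $F_j=\kappa(q_j)$, the segments (11) are solved.

In the limit $\rho\to1$, we have $q_2(1/3)=q:=e^{-5\pi k/8}/3$ and $q_1(1/3)=27q^4$. The two sides of the last inequality in (12) become $81q^4(1+O(q^4))$ and $81q^4(1+92q+O(q^2))$. For large $k$ and $\rho$ close to $1$, (12) therefore holds and $|W(0)-5\pi k|<1$.

Neither $F_j$ nor $W(0)$ depends on $L$. Choose $L$ so large that $X,U_1,U_2$ are below $1/2$ at $1/3$. Finally, let $Q$ be a small positive constant, $P=W(0)Q$ and $Z=5Q^2/2$. Then (13) holds, and Lemmas 4.3 and 3.3(b) complete the remaining blocks. ∎

## 5 Undecidability

### 5.1 Simultaneous Stabilization

**Theorem 5.1.** Problem 2 is undecidable for each of the following classes of coprime single-output plants of order at most 5:

(i) finite sets of proper plants;

(ii) finite unions of points and segments of strictly proper plants.

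This remains true when the numbers of inputs and pieces are bounded by a suitable absolute constant.

*Proof.* Let $e$ be the degree of $D$ in F5, and put $d=e+1$. Take $\ell+2$ counters of accuracy $d$ in disjoint variables, with readings $R_0,R_*,R_1,\dots,R_\ell$. Use Proposition 4.2 for (i) and Proposition 4.4 for (ii). Define

$$
\xi_j=\frac{R_j-R_0}{R_*-R_0},\qquad j=1,\dots,\ell.
$$

Given $N\in\mathbb N$, add the plant $1$ and impose at $0$

$$
R_0>N+C_0,\quad15<R_*-R_0<16,\quad|R_j-R_0|<\frac{R_0}2,\quad D(N,\xi)^2<\frac14.
\tag{15}
$$

Here $C_0$ is a large integer independent of $N$. After clearing positive denominators, (15) is a list of strict polynomial inequalities in the values $P(0),Q(0)$ of the counters. Their number and degrees are bounded independently of $N$. The resulting family $\Theta_N$ is therefore computable from $N$ and has boundedly many inputs and pieces.

Suppose that $\Theta_N$ has a solution. By C1 and (15), each reading is within $O(R_0^{-d})$ of a multiple of $5\pi$. Write these multiples as $5\pi k_0$, $5\pi k_*$ and $5\pi k_j$. For large $C_0$, the second condition of (15) forces $k_*-k_0=1$. With $x_j=k_j-k_0$, it follows that

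$$
\xi_j=x_j+O(R_0^{1-d}).
$$

The numbers $N,\xi_j,x_j$ are all $O(R_0)$, so the mean value theorem gives

$$
|D(N,x)-D(N,\xi)|=O(R_0^{e-1}R_0^{1-d})=O(1/R_0).
$$

The implied constants do not depend on $N$. For large $C_0$, the integer $D(N,x)$ has modulus below $1$. It is therefore zero, and $N\in\mathcal K$.

Conversely, suppose $D(N,x)=0$ with $x\in\mathbb Z^\ell$. Apply C2 with the integers $k_0$, $k_0+1$ and $k_0+x_j$. By C1, the errors in the readings tend to zero as $k_0\to\infty$. Thus $\xi\to x$, and (15) holds for large $k_0$. Lemma 3.3(b) completes a solution. By Lemma 3.1,

$$
\Theta_N\text{ is stabilizable}\iff N\in\mathcal K.
\tag{16}
$$

It remains to check the order and coprimeness. In every use of (4), the argument $x$ has degree at most 3 in $\lambda$, while $b$ and $v$ have degree 0. So (4) has order at most 5, and the other plants have order at most 3.

In (4), $c_0\equiv1\pmod\mu$, and some copy variable has coefficient $\pm\mu(\lambda-z)$. These two polynomials are coprime. On each remaining piece, one assignment of constants to the variables makes every form equal to $1$. For the second segment of (10), take $P=\mp2$ and all other variables zero. For the other pieces, take all variables zero. Hence every plant is coprime. ∎

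### 5.2 Consistency Sets

We now regard a plant as a polynomial row $p=(c_0,\dots,c_m)$.

**Lemma 5.2.** Let $\Theta$ be a family in the model class (1). Assume:

- **A1.** The coefficient of $\lambda^n$ in $c_m$ equals $1$ throughout $\Theta$.
- **A2.** For each piece, there is a rational polynomial column $S$ of degree at most $n$ with $pS=1$ for all $p$ in that piece.
- **A3.** For any two pieces, some coefficient is positive on one and negative on the other.

Then one can compute a single record, with $\epsilon_u=\epsilon_y=1$, whose consistency set is exactly $\Theta$. Its length is bounded in terms of $m$ and $n$.

*Proof.* Put $w=(y,-u)$. Equation (1) reads $\langle c,[w]_t\rangle=0$, where $c$ lists the coefficients of $p$ and $[w]_t$ is the window of samples that they multiply. Let $o$ be the index of $y_t$, so that the entry $c_o$ equals $1$.

For each sign vector $\sigma$ with $\sigma_o=1$, let $O_\sigma$ be the corresponding closed orthant. By A3, $\Theta\cap O_\sigma$ is empty, a point or a segment. There is therefore a set $\mathcal F_\sigma$ of rational vectors, of size at most twice the dimension of $c$, such that

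$$
c\in\Theta\cap O_\sigma\iff\langle c,f\rangle\le0\quad\text{for all }f\in\mathcal F_\sigma
\tag{17}
$$

whenever $c_o=1$.

Give each pair $(\sigma,f)$ with $f\in\mathcal F_\sigma$ its own time among $6n,12n,\dots$, and let $T$ be the next multiple of $6n$. At the time of the pair, set

$$
[\hat w]_t=\sigma+\eta f,
$$

where $\eta>0$ is a small rational. Set all other recorded samples to zero.

*The inclusion $\mathcal P\subseteq\Theta$.* Let $c$ be consistent, with trajectory $w$, and choose $\sigma$ with $c\in O_\sigma$. At the time of each pair $(\sigma,f)$,

$$
\|c\|_1+\eta\langle c,f\rangle=\langle c,[\hat w-w]_t\rangle\le\|c\|_1.
$$

Thus $c\in\Theta$ by (17).

*The inclusion $\Theta\subseteq\mathcal P$.* Fix $c\in\Theta$ and a pair $(\sigma,f)$. We first find an index $r$ and a number $s\ge0$ such that

$$
v=\eta(f+s\sigma_r\mathbf e_r)\quad\text{satisfies}\quad\langle c,v\rangle=0.
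$$

If $\langle c,f\rangle\le0$, take $r=o$ and $s=-\langle c,f\rangle$. Otherwise $c\notin O_\sigma$. Take $r$ minimizing $\sigma_rc_r$, and $s=\langle c,f\rangle/|c_r|$.

The number $s$ is bounded uniformly over $\Theta$. Indeed, on each piece the functions $\max(0,\langle c,f\rangle)$ and $\max(0,\max_r(-\sigma_rc_r))$ are continuous and piecewise linear, and the first vanishes wherever the second does. For small $\eta$ we have $\eta s\le2$, and so

$$
\|\sigma+\eta f-v\|_\infty=\|\sigma-\eta s\sigma_r\mathbf e_r\|_\infty\le1.
\tag{18}
$$

Next, extend $v$ to a trajectory. Shift its window to time $0$ and set the other samples to zero. By A1, the samples of the last input at times $-n-1,\dots,-3n$ can be chosen successively so that (1) holds at times $-1,\dots,-2n$. Call the resulting sequence $w'$.

The residual $pw'$ is supported on $[-3n,-2n-1]\cup[1,n]$. By A2, the sequence

$$
w''=w'-S(pw')
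$$

satisfies $pw''=0$. It agrees with $v$ on the window, is supported on $[-3n,2n]$, and has entries of size $O(\eta)$ uniformly over $\Theta$.

Sum these trajectories over all windows; their supports are disjoint. The sum is within distance $1$ of the record on the windows by (18), and elsewhere when $\eta$ is small. Thus $c\in\mathcal P$. All bounds used here are computable from $\Theta$, so a suitable $\eta$ is computable. ∎

### 5.3 Data-Driven Stabilization

**Theorem 5.3.** Problem 1 is undecidable for multi-input ARX models, both for $k_0=1$ and for $k_0=0$. This holds with $n=11$, $\epsilon_u=\epsilon_y=1$, and $m,T$ bounded by absolute constants, even when $\mathcal P$ is nonempty and compact. For $k_0=0$, it holds even when $\mathcal P$ is finite.

*Proof.* Start from $\Theta_N$, using class (ii) if $k_0=1$ and class (i) if $k_0=0$. We add inputs to obtain A1–A3.

Let $J$ be a polynomial column with $J(0)=0$. Give every plant $p$ a new input with coefficient $pJ$. This preserves strict properness and maps pieces to pieces. It also preserves stabilizability. In one direction, leave the new input unused. In the other, absorb its compensator entry $\tilde B_{\rm new}$ by adding $J\tilde B_{\rm new}$ to the column $(1+\tilde A,\tilde B_1,\dots,\tilde B_m)^\top$. This changes neither (2) nor $\tilde A(0)$.

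*Assumption A3.* The segments of $\Theta_N$ are pairwise disjoint. Each pair (10) or (11) has a variable $V$ that occurs in no other segment, and its two members have different coefficients of $W$. After discarding redundant points, all pieces are disjoint.

Any two pieces are therefore strictly separated by a rational functional $\sum_{j,k}\gamma_{jk}c_{jk}$, where $c_{jk}$ is the coefficient of $\lambda^k$ in $c_j$. No constant term is needed because $c_{00}=1$. For

$$
J_j=\sum_{k=0}^5\gamma_{jk}\lambda^{6-k},
$$

this functional is the coefficient of $\lambda^6$ in $pJ$. Add one such input for each pair of pieces. Its degree is at most 11.

*Assumption A1.* In the original family, set all variables other than the copy variables to zero. Then choose each copy variable as $Y=-f/(\lambda-z)$, so that every local copy vanishes. At this vector $X^\circ$ of rational functions, every plant of $\Theta_N$ evaluates to $1$. Hence

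$$
J=\lambda^{10}(\lambda-1/3)\,(1,X^\circ)^\top
$$

is a polynomial column with $J(0)=0$ and $pJ=\lambda^{10}(\lambda-1/3)$ for every $p$. Add this as the last input.

*Assumption A2.* Each point is a coprime row of degree at most 5 in the original inputs, so it has a Bézout column of degree at most 5. Constant columns for the segments were given in the proof of Theorem 5.1. Pad these columns with zeros.

Lemma 5.2 now gives a record whose consistency set is the enlarged family. By (16), Problem 1 has a positive answer for this record exactly when $N\in\mathcal K$. ∎

**Remark 1.** The joint set of consistent plants and noise sequences is closed and bounded for these records. Thus the compactness assumption of Miller et al. (2022) holds.

## 6 Computational Complexity

**Corollary 6.1.** For the classes in Theorems 5.1 and 5.3:

(a) Stabilizability is $\Sigma_1$-complete.

(b) No computable function of the instance bounds the least order of a stabilizing compensator, when one exists.

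(c) No system of finite, algorithmically checkable certificates is both sound and complete for non-stabilizability.

*Proof.* At a fixed compensator order, stabilizability is a first-order sentence over the reals with rational coefficients. It is decidable by the Tarski–Seidenberg theorem. Searching over all orders therefore recognizes the positive instances. Together with the reductions above, this proves (a).

A computable order bound would turn that search into a decision procedure, which proves (b). Running the search alongside an enumeration of infeasibility certificates would do the same, which proves (c). ∎

It follows that every terminating sufficient test for these classes rejects some stabilizable instances. This covers semidefinite and sum-of-squares programs whose size is computed from the data. Replacing superstability by a finer criterion may reduce conservatism, but cannot remove it.

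**Remark 2.** These are worst-case results. The number of inputs is large, and the constructed records lie close to the noise bound. No stability margin is guaranteed uniformly over the positive instances. The theorems do not exclude algorithms for restricted classes of data.

## 7 Extensions

### 7.1 Continuous Time and Multiple Outputs

Theorem 5.1(i) also holds in continuous time. The substitution $\lambda=(1-s)/(1+s)$ identifies the closed right half-plane, including infinity, with $\overline{\mathbb D}$. The denominators in the finite family are $1$, $1\pm\mu/32$ and $1\pm K\mu^2$. None vanishes at $\lambda=-1$, so the transformed plants are proper. The plant $1$ forces a common compensator to be stable, and the substitution preserves stable proper compensators.

Transposing the transfer matrices gives Theorem 5.1 for plants with one input and several outputs.

### 7.2 Other Compensator Classes

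The positive instances in Theorem 5.1 are stabilized by finite impulse response compensators, by the proof of Lemma 3.1. That theorem therefore holds for every class between these compensators and all proper LTI compensators. Time invariance matters, since periodic compensators can simultaneously stabilize finite collections of discrete-time plants (Khargonekar et al., 1985).

## 8 Conclusion

Simultaneous stabilization of finitely many proper multi-input plants by an LTI compensator is equivalent to the halting problem. So is LTI stabilization of multi-input ARX models from one EIV record, including strictly proper models. The difficulty comes from the unrestricted compensator order and persists when the other dimensions are bounded.

The proofs leave open the single-input single-output case, including the classical problem of three plants. They also do not cover finite sets of strictly proper discrete-time plants, or compensators that are required to be strictly proper.

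## References

Ahmadi, A. A., Chaudhry, A., Narang, I., and Tang, Y. (2026). Complexity of output feedback stabilization. arXiv:2609.20636.

Bertilsson, D. and Blondel, V. (1996). Transcendence in simultaneous stabilization. *Journal of Mathematical Systems, Estimation, and Control*, 6.

Blondel, V. (1994). *Simultaneous Stabilization of Linear Systems*. Springer.

Blondel, V. and Gevers, M. (1993). Simultaneous stabilizability of three linear systems is rationally undecidable. *Mathematics of Control, Signals, and Systems*, 6, 135–145.

Cerone, V. (1993). Feasible parameter set for linear models with bounded errors in all variables. *Automatica*, 29.

Duren, P. L. (1983). *Univalent Functions*. Springer.

Kaminaga, T. and Sasahara, H. (2024). Data informativity for quadratic stabilization under data perturbation. arXiv:2410.05702.

Khargonekar, P. P., Poolla, K., and Tannenbaum, A. (1985). Robust control of linear time-invariant plants using periodic compensation. *IEEE Transactions on Automatic Control*, 30.

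Li, L., Bisoffi, A., De Persis, C., and Monshizadeh, N. (2024). Controller synthesis from noisy-input noisy-output data. arXiv:2402.02588.

Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

Matiyasevich, Yu. (1993). *Hilbert's Tenth Problem*. MIT Press.

Miller, J., Dai, T., and Sznaier, M. (2022). Superstabilizing control of discrete-time ARX models under error in variables. arXiv:2210.14893.

Nehari, Z. (1952). *Conformal Mapping*. McGraw-Hill.

Oettli, W. and Prager, W. (1964). Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik*, 6.

Richardson, D. (1968). Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic*, 33.

Tannenbaum, A. (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32.

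Vidyasagar, M. and Viswanadham, N. (1982). Algebraic design techniques for reliable stabilization. *IEEE Transactions on Automatic Control*, 27.
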